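\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\begin{center}
{\large\bf SHORT PROOFS FOR PARAMETER REDUNDANCY\\[2pt]
IN POISSON LOG-LINEAR MODELS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
Sampling zeros in a contingency table can leave parameters of a log-linear
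model without estimates. Sharifi Far, Papathomas and King established two
theorems on this problem. The first lists the parameters of a saturated model
that are lost through one zero cell, and was proved by a long induction on block
matrices. We obtain it by multiplying out a single product, the indicator of
that cell. The same identity gives the exact set of nonestimable parameters for
any pattern of zeros and any numbers of levels. The second theorem relates the
score vector to the existence of the maximum likelihood estimate, and was
deduced from the theory of facial sets. We obtain it from one scalar inequality
and the extreme value theorem. Neither proof relies on an earlier result about
log-linear models.

\vspace{6pt}
\noindent{\it Key words and phrases:}
Corner point constraints, Estimability, Saturated model, Score vector,
Sparse table.
\end{quotation}

\section{Introduction}

A log-linear model writes the logarithms of the expected counts in a
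contingency table as sums of main effects and interactions. When the table is
large relative to the sample, some cells with positive expectation are observed
to be empty. The other cells may then fail to determine all the parameters, and
the likelihood may have no maximum.

The first of these failures is a form of parameter redundancy.
\citet{CM97} detect redundancy from the rank of a derivative matrix, and
\citet{CMF98} read off the estimable parameters from its null vectors. The
second failure was characterised by \citet{Hab73}, and in polyhedral terms by
\citet{EFRS06} and \citet{FR12}. \citet{Gey09} treats it through directions of
recession. Recent accounts of the existence of the maximum likelihood estimate
(MLE) in wider classes of models are given by \citet{CGZ26}, \citet{SHR26} and
\citet{Kos26}.

\citet{SPK21} adapted the derivative method to sampling zeros and connected the
two lines of work. Their Theorem 1 concerns the nonestimable parameters of a
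saturated model. Their Theorem 2 determines when a parameter redundant model has
no MLE. We give a short, self-contained proof of each, keeping their numbering.
Both proofs view a null vector of the derivative matrix as a change in the
parameters that moves only the means of empty cells. For the first theorem we
write down the change that moves exactly one mean. For the second we find a
change that increases none of them.

Section~\ref{sec:notation} fixes the notation. Sections~\ref{sec:red}
and~\ref{sec:mle} state and illustrate the two theorems.
Section~\ref{sec:comp} compares the proofs with earlier arguments and
identifies the ideas that we borrow, and Section~\ref{sec:disc} is a brief
discussion. The complete proofs form the Appendix.

\subsection{Log-linear models and their design matrices}\label{sec:notation}

Consider $m$ categorical variables, where variable $v$ has levels
$0,\dots,l_v-1$. Let $L$ be the set of the $n=\prod_v l_v$ cells
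$\bi=(i_1\dots i_m)$. The counts $y_\bi$ are independent Poisson observations
with means $\mu_\bi$, and
\[
\log\bmu(\bt)=A\bt,\qquad \bt\in\R^p,
\]
where the $n\times p$ design matrix $A$ has rank $p$. We regard vectors of
length $n$ as functions on $L$ and multiply them cell by cell.

Under corner point constraints, a parameter is specified by a set of variables
and a non-zero level for each. It can therefore be labelled $\theta_\bk$, with
$\bk\in L$. Its variables are $S(\bk)=\{v:k_v\neq0\}$ and its levels are the
non-zero entries of $\bk$. For instance, with variables $X,Y,Z$, the intercept
is $\theta_{000}$, and $\theta_{201}$ is the interaction usually written
$\theta^{XZ}_{21}$. Let $u_{v,a}$ be the indicator of the cells at which
variable $v$ has level $a$. The column of $A$ that multiplies $\theta_\bk$ is
\begin{equation}\label{eq:col}
A_\bk=\prod_{v\in S(\bk)}u_{v,k_v},
\end{equation}
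where an empty product equals 1. The saturated model contains $\theta_\bk$ for
every $\bk\in L$, so its design matrix is square.

\section{Parameter redundancy due to sampling zeros}\label{sec:red}

\subsection{The derivative matrix}

We use the definitions of \citet{SPK21}. The derivative matrix $D$ has entries
$\partial(y_\bi\log\mu_\bi)/\partial\theta_\bk$, so
$D=A^\T\operatorname{diag}(\by)$. Entry $\bi$ of $\ba^\T D$ is
$y_\bi(A\ba)_\bi$. Hence the solutions of $\ba^\T D=\mathbf{0}$ form the space
\begin{equation}\label{eq:K}
\K=\{\ba\in\R^p:\ (A\ba)_\bi=0\text{ whenever }y_\bi>0\},
\end{equation}
which does not depend on $\bt$. The \emph{deficiency} is $d=\dim\K$, and the
model is \emph{parameter redundant} if $d>0$. A parameter is \emph{estimable}
if its coordinate vanishes in every $\ba\in\K$, and \emph{nonestimable}
otherwise.

\subsection{Nonestimable parameters of a saturated model}

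\begin{definition}
Write $\bk\succeq\bi$ if $k_v=i_v$ for all $v\in S(\bi)$. We call $\theta_\bi$
\emph{the parameter corresponding to cell} $\bi$. The $\theta_\bk$ with
$\bk\succeq\bi$ and $\bk\neq\bi$ are its \emph{higher order interactions}.
\end{definition}

\noindent These are Definitions 1 and 2 of \citet{SPK21} in the present
labelling. A higher order interaction keeps the variables and levels of
$\theta_\bi$ and adds further variables.

\begin{theorem}\label{thm:sat}
Let a saturated Poisson log-linear model be fitted to an
$l_1\times\dots\times l_m$ table. If $y_\bi=0$, then $\theta_\bi$ and all its
higher order interactions are nonestimable. Every parameter that does not arise
in this way from a zero cell is estimable, and the deficiency equals the number
of zero cells.
\end{theorem}

\noindent See the Appendix for the proof. Theorem 1 of \citet{SPK21} is the
first assertion, for $l_1=\dots=l_m$ and a single zero. For several zeros, they
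observe that the nonestimable set contains the union of the sets for the
individual cells. Theorem~\ref{thm:sat} shows that it equals this union. The
whole idea of the proof is visible in one example.

\begin{example}
Suppose that $y_{201}=0$ in a $3^3$ table, and write $X_a,Y_a,Z_a$ for the
indicators of the levels. The indicator of the empty cell is
\[
X_2(1-Y_1-Y_2)Z_1=X_2Z_1-X_2Y_1Z_1-X_2Y_2Z_1 .
\]
The right side is a combination of three columns of $A$, and the left side
vanishes at every positive count. So $\K$ contains a vector with entries
$1,-1,-1$ at $\theta^{XZ}_{21},\theta^{XYZ}_{211},\theta^{XYZ}_{221}$, and
these parameters are nonestimable.
\end{example}

\section{The score vector and the existence of the maximum likelihood estimate}
\label{sec:mle}

We return to a general design matrix of rank $p$. Up to a constant, the
log-likelihood is
\[
\ell(\bt)=\sum_{\bi\in L}\bigl\{y_\bi(A\bt)_\bi-e^{(A\bt)_\bi}\bigr\},
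\]
and its gradient is the score vector $\bU(\bt)=A^\T(\by-\bmu(\bt))$. The MLE of
$\bmu$ \emph{exists} if $\ell$ attains its supremum on $\R^p$. For $\ba\in\K$
we have $(A\ba)^\T\by=0$ by \eqref{eq:K}, so
\begin{equation}\label{eq:score}
\ba^\T\bU(\bt)=-(A\ba)^\T\bmu(\bt).
\end{equation}
When the equations $\ba^\T\bU(\bt)=0$, $\ba\in\K$, can be met at a finite
$\bt$, \citet{SPK21} call the resulting restrictions \emph{esoteric
constraints}. Their second theorem says that these equations decide whether the
MLE exists. We state it with the quantifiers written out.

\begin{theorem}\label{thm:mle}
Consider a parameter redundant Poisson log-linear model, and let
$\ba_1,\dots,\ba_d$ be any basis of $\K$. The following are equivalent.
\begin{itemize}
\item[(a)] The MLE of $\bmu$ does not exist.
\item[(b)] Some $\ba\in\K$ has $\ba^\T\bU(\bt)\neq0$ for every $\bt\in\R^p$.
\item[(c)] For every $\bt\in\R^p$, at least one $j$ has
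$\ba_j^\T\bU(\bt)\neq0$.
\end{itemize}
\end{theorem}

\noindent This is also proved in the Appendix. The original condition is that
at least one $\ba_j$ fails to solve its equation at finite $\bt$. The original
proof uses this in the sense of (b), choosing the basis to contain $\ba$. Form
(c) is the version for a basis fixed in advance. For such a basis the $d$
equations have to be considered together, as the next example shows.

\begin{example}
Fit the saturated model to one variable with three levels and counts $(1,0,0)$.
The vectors $\ba_1^\T=(0,1,-1)$ and $\ba_2^\T=(0,1,-2)$ form a basis of $\K$.
By \eqref{eq:score},
\[
\ba_1^\T\bU(\bt)=\mu_2-\mu_1,\qquad \ba_2^\T\bU(\bt)=2\mu_2-\mu_1 .
\]
Each expression vanishes at some finite $\bt$. Their difference is $\mu_2>0$,
so they never vanish together, and the MLE does not exist.
\end{example}

\section{Comparison with earlier proofs}\label{sec:comp}

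The only earlier proofs of the two statements that we know are those of
\citet{SPK21}. Others can be assembled from related work, so we compare with
these as well.

\begin{itemize}
\item[i.] The original proof of Theorem~\ref{thm:sat} treats one and two
variables, sets up a block recursion for $D$, and follows tables of null
vectors through an induction on $m$. Identity \eqref{eq:expand} replaces all of
these steps, and also gives the signs of the entries.

A shorter route than the induction is the classical M\"obius inversion formula
for corner point parameters; see \citet{MLD09} and \citet{LM12}. We follow the
latter in labelling parameters by cells. The coefficients in \eqref{eq:expand}
are those of that formula, and are not new. To use the formula, one must either
quote the inversion theorem or check that alternating sums over intervals of
$\succeq$ cancel. Starting from the indicator of the empty cell requires only
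the distributive law, and the original assertion follows before any matrix is
inverted. Expanding a product of indicators is itself a familiar device, from
the usual proof of the inclusion--exclusion principle.

\item[ii.] The original proof of Theorem~\ref{thm:mle} uses the facial set
criterion of \citet{FR12} in both directions. The work of showing that a
maximum exists is done inside that criterion, which rests on the geometry of
the marginal cone. Our proof includes this work, and needs no cones, faces or
vectors of maximal support.

The vector that we construct satisfies $\ba\in\K$ and
$A\ba\leqslant\mathbf{0}$. It is well known that a non-zero vector of this kind
exists precisely when the MLE does not. \citet[Theorem 4]{Gey09} presents this
within the recession theory of concave functions.
\citet[Proposition 1]{CGZ26}, following \citet{Ver89}, examine the limit of the
likelihood along each ray, case by case. Passing from such limits to a maximum
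needs uniformity over directions, which concavity can supply.

The closest argument is that of \citet[Lemma 2 and Theorem 1]{SHR26}. They
obtain uniformity by optimising a piecewise linear homogeneous function on the
unit sphere, and we use the same standard step. They then bound the likelihood
by distribution functions of latent variables, with Poisson counts entering
through a Gamma and Gumbel representation. These authors all treat more general
models than we do. For the Poisson log-linear model, inequality
\eqref{eq:scalar} gives a uniform bound directly, without concavity, limits
along rays or latent variables.
\end{itemize}

\section{Discussion}\label{sec:disc}

Both theorems become elementary once attention moves from $\ba$ to the table
$A\ba$. In a saturated model, the null vectors are known in closed form, so the
nonestimable parameters can be listed without symbolic computation. The vector
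$\ba$ attached to a zero cell $\bi$ has $\ba^\T\bU(\bt)=-\mu_\bi<0$ by
\eqref{eq:score}. A saturated model with a zero count therefore has neither an
MLE nor esoteric constraints.

The proof of Theorem~\ref{thm:mle} uses only that $A$ has full column rank and
that the counts are non-negative. It applies unchanged to non-hierarchical
models, to tables with structural zeros removed, and to Poisson regression with
real covariates.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sat}}]
The indicator $\mathbf{e}_\bi$ of any cell $\bi$ satisfies
\begin{equation}\label{eq:expand}
\mathbf{e}_\bi
=\prod_{v\in S(\bi)}u_{v,i_v}
 \prod_{v\notin S(\bi)}\bigl(1-u_{v,1}-\dots-u_{v,l_v-1}\bigr)
=\sum_{\bk\succeq\bi}(-1)^{|S(\bk)|-|S(\bi)|}A_\bk .
\end{equation}
The first equality holds because the factor for $v$ indicates that variable $v$
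has level $i_v$. For the second, multiply out and use \eqref{eq:col}. Each
bracket contributes either $1$, recorded as $k_v=0$, or a term $-u_{v,a}$,
recorded as $k_v=a$. These choices produce each $\bk\succeq\bi$ once.

Thus $\mathbf{e}_\bi=A\ba^\bi$ for a vector $\ba^\bi$ whose non-zero
coordinates are exactly the $\bk\succeq\bi$. If $y_\bi=0$, then $\ba^\bi\in\K$
by \eqref{eq:K}, so all these $\theta_\bk$ are nonestimable. This is the first
assertion.

For the rest, $A$ is square, so the $\ba^\bi$ are the columns of $A^{-1}$, and
every $\ba$ equals $\sum_\bi(A\ba)_\bi\,\ba^\bi$. When $\ba\in\K$, only zero
cells contribute to this sum. The $\ba^\bi$ with $y_\bi=0$ are therefore a
basis of $\K$, which gives both remaining assertions.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mle}}]
Statement (b) implies (c) because $\ba$ is a linear combination of the $\ba_j$.
Statement (c) implies (a) because $\bU$ vanishes at a maximum of $\ell$.

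Assume (a). Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. For $y\geqslant0$ and
real $t$,
\begin{equation}\label{eq:scalar}
yt-e^t\leqslant\tfrac12(y+1)^2-(t^++yt^-).
\end{equation}
Indeed, for $t\leqslant0$ this reads $-e^t\leqslant\frac12(y+1)^2$. For $t>0$
it follows from $(y+1)t\leqslant\frac12(y+1)^2+\frac12t^2$ and
$\frac12t^2\leqslant e^t$.

Let $\ba$ minimise the continuous non-negative function
\[
\rho(\bt)=\sum_{\bi\in L}\bigl\{(A\bt)_\bi^++y_\bi(A\bt)_\bi^-\bigr\}
\]
on the unit sphere of $\R^p$, and put $C=\frac12\sum_\bi(y_\bi+1)^2$. Summing
\eqref{eq:scalar} over the cells, and using $\rho(s\bt)=s\rho(\bt)$ for
$s\geqslant0$, gives
\[
\ell(\bt)\leqslant C-\rho(\bt)\leqslant C-\rho(\ba)\|\bt\|
\qquad\text{for all }\bt\in\R^p .
\]
If $\rho(\ba)>0$, the continuous function $\ell$ tends to $-\infty$ as
$\|\bt\|\to\infty$, and so attains its supremum, contrary to (a). Hence
$\rho(\ba)=0$. This says that $(A\ba)_\bi\leqslant0$ for all $\bi$, with
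equality whenever $y_\bi>0$, so $\ba\in\K$. Also $A\ba\neq\mathbf{0}$, because
$A$ has rank $p$. All cell means are positive, so \eqref{eq:score} gives
$\ba^\T\bU(\bt)>0$ for every $\bt$, which proves (b).
\end{proof}

\end{document}
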